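# Where is the discount threshold for gain optimality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note locates, from both sides, the discount factor beyond which every discounted-optimal policy of a finite MDP is gain-optimal. The corresponding horizon is the value of an explicit linear program, up to an error of order $\Delta_g^{-1/2}$ in the gain gap $\Delta_g$. Earlier gap-dependent bounds were one-sided and of order $\Delta_g^{-1}$. The estimate holds on all finite MDPs and is computable in polynomial time. Unless P = NP, no polynomial-time estimate improves the exponent $1/2$.

## 1 Setting and main result

Let $M$ be a Markov decision process (MDP) with finite state space $\mathcal X$, finite action sets, kernel $p$ and mean rewards $r$. Policies are stationary and deterministic. A policy $\pi$ has transition matrix $P^\pi$, discounted value $V^\pi_\beta$, gain $g^\pi$ and bias $h^\pi$. We write $\|\cdot\|$ for the supremum norm and $\mathrm{sp}(f):=\max f-\min f$.

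Fix a Blackwell-optimal policy $\pi^*$, that is, one that is $\beta$-discounted optimal for all $\beta$ close to $1$ (Blackwell, 1962). Its gain and bias are denoted $g^*$ and $h^*$, and $H:=\mathrm{sp}(h^*)$. Put $\varepsilon_\pi:=\|g^*-g^\pi\|$, so that $\pi$ is *gain-optimal* when $\varepsilon_\pi=0$. We assume that some policy is not.

A discount factor $\beta\in[0,1)$ is identified with its *horizon* $T=1/(1-\beta)$. The threshold $\beta_{-1}$ for gain optimality has horizon
$$T_{-1}:=\sup\big(\{1\}\cup\{T:\text{some }\beta\text{-discounted optimal policy is not gain-optimal}\}\big).$$

Each state-action pair has two gaps,
$$\delta(x,a):=g^*(x)-p(x,a)g^*,\qquad \Delta(x,a):=g^*(x)+h^*(x)-r(x,a)-p(x,a)h^*.$$
Both vanish along $\pi^*$. The multichain optimality equations say that $\delta\ge0$, and that $\Delta\ge0$ wherever $\delta=0$ (Puterman, 1994, Chapter 9). The bounds below involve:

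- the *gain gap* $\Delta_g:=\min\{\varepsilon_\pi:\varepsilon_\pi>0\}$ and the ratio $\eta:=H/\Delta_g$;
- the *deviation time* $D$, the largest bias span of a policy when its reward vector is replaced by an arbitrary element of $[0,1]^{\mathcal X}$;
- the *gain-dropping time* $N$ of Zurek and Chen (2025), the largest expected number of steps with $\delta>0$, over all policies and initial states.

The time $D$ depends only on the kernel and is finite on every finite MDP.

Boone (2023, Theorem 1) proved that
$$T_{-1}\le T_B:=\max\Big\{1,\ \max_{\pi:\,\varepsilon_\pi>0}\frac{H+\mathrm{sp}(h^\pi)}{\varepsilon_\pi}\Big\}.$$
His statement has the smallest positive entry of $g^*-g^\pi$ in place of $\varepsilon_\pi$, but his proof gives this form.

Reductions from the average to the discounted criterion give further upper bounds, for rewards in $[0,1]$. These are of order $H/\Delta_g$ on weakly communicating MDPs (Wang, Wang and Yang, 2022), and $(B+H)/\Delta_g$ in general, where $B$ is the largest expected time spent in transient states (Zurek and Chen, 2024). In terms of $H$ and $N$, Zurek and Chen (2025, Lemma 4.1) obtain order $(N+1)^2(H+1)/\Delta_g$. Another line of work bounds the threshold uniformly over all instances of a given encoding size (Grand-Clément and Petrik, 2023; Gaubert et al., 2025; Allamigeon et al., 2026). None of these upper bounds comes with a guarantee of closeness to $T_{-1}$ on a given instance.

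Our estimate $T^\circ$ is the least $t\ge1$ for which some $\phi\in\mathbb R^{\mathcal X}$ satisfies, for all $(x,a)$,
$$\Delta(x,a)+(t-1)\delta(x,a)\ge0,\qquad t\Delta(x,a)+h^*(x)+\phi(x)-p(x,a)\phi\ge0. \tag{1}$$
This is a linear program in $(t,\phi)$. Its first family of constraints goes back to the modified optimality equations of Denardo and Fox (1968).

**Theorem 1.** *On every finite MDP, (1) is feasible, $T^\circ\le T_B$, and*
$$|T_{-1}-T^\circ|\le\min\Big\{4\sqrt{\eta D},\ \ 4\sqrt{\eta T_B},\ \ (N+1)\eta\Big\}. \tag{2}$$
*Moreover, for every $s\ge1$,*
$$T_{-1}\le T^\circ+\frac{T_B-T^\circ}{s}+\Big(s-\frac1s\Big)\eta. \tag{3}$$

Boone's theorem is the case $s=1$ of (3). By (2), our upper bound exceeds the true threshold by at most $8\sqrt{DH/\Delta_g}$, whereas the gap-dependent bounds above are at least of order $H/\Delta_g$ even when $T_{-1}=1$. When $H=0$, the formula $T_{-1}=T^\circ$ is exact. This covers the example on which Boone's bound is tight.

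The last term of (2) also makes the dependence on $N$ linear instead of quadratic:
$$T_{-1}\le1+\frac{2(N+1)H+N\,\mathrm{sp}(r)}{\Delta_g}. \tag{4}$$
Theorem 1 and (4) are proved in Section 3.

Both square roots in (2) are tight up to the constant. Take three states, where $1$ and $2$ are absorbing with rewards $0$ and $-1$. State $0$ has two actions. *Pay* has reward $-\eta<0$ and leads to $1$. *Wait* has reward $0$, leads to $2$ with probability $1/\tau$, and otherwise stays. Only paying is gain-optimal, and
$$V_\beta^{\rm pay}(0)=-\eta,\qquad V_\beta^{\rm wait}(0)=-\frac{T(T-1)}{\tau+T-1}.$$
Here $\Delta_g=1$, $H=\eta$, $D=\tau$, $T_B=\eta+\tau$ and $T^\circ=1+\eta$. The threshold is the larger root of $(T-1)(T-\eta)=\eta\tau$. Hence, as $\tau\to\infty$,
$$T_{-1}-T^\circ\sim\sqrt{\eta D}\sim\sqrt{\eta T_B}.$$

## 2 A tractable estimate with the best exponent

In this section all data are rational.

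An *invariant measure* is a vector $\nu\ge0$ on state-action pairs such that $\sum_a\nu(y,a)=\sum_{x,a}\nu(x,a)p(y|x,a)$ for all $y$. A *cycle* is the stationary state-action distribution of a recurrent class of a policy. Every invariant measure is a nonnegative combination of cycles. Indeed, choosing one supported action at each supported state produces a cycle within the support, and subtracting a suitable multiple of it shrinks the support.

Call $M$ *generic* if distinct cycles have distinct mean rewards. For any kernel, this excludes only finitely many hyperplanes of reward vectors.

**Theorem 2.** *The quantities $T^\circ$, $H$ and $N$ are computable in polynomial time on every MDP. On generic MDPs, so are $\Delta_g$ and the interval $T^\circ\pm(N+1)\eta$ containing $T_{-1}$. On ergodic MDPs,*
$$|T_{-1}-T^\circ|\le4\sqrt{\overline DH/\Delta_g}\le4\overline D\sqrt{\mathrm{sp}(r)/\Delta_g}, \tag{5}$$
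*where $\overline D$ is the largest expected hitting time between two states under a policy. The error bounds in (5) are computable in polynomial time.*

For comparison, the tractable bound of Boone (2023, Theorem 2) is $T_{-1}\le\max\{1,2\overline D\,\mathrm{sp}(r)/\Delta_g\}$, and it requires ergodicity.

*Proof.* On ergodic MDPs, Boone shows that $\mathrm{sp}(h^\pi)\le\overline D\,\mathrm{sp}(r)$ for every policy and every reward, and that $\overline D$ and $\Delta_g$ are computable in polynomial time. Thus $D\le\overline D$ and $H\le\overline D\,\mathrm{sp}(r)$, and (5) follows from (2). The other claims are proved in Sections 2.1 and 2.2. ∎

*Remark 1.* On MDPs that are neither ergodic nor generic, we compute $T^\circ$ but make no claim about computing the error bound.

### 2.1 Computation of $T^\circ$ and $N$

There is an explicit discount factor of polynomial bit length at which every discounted-optimal policy is Blackwell-optimal (Grand-Clément and Petrik, 2023). The following procedure therefore runs in polynomial time.

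1. Solve the discounted linear program at that factor to obtain $\pi^*$, then evaluate $g^*$ and $h^*$.
2. Form $\delta$ and $\Delta$, and solve (1).
3. Minimize $\sum_xv(x)$ subject to $v\ge0$ and $v(x)\ge\mathbf 1\{\delta(x,a)>0\}+p(x,a)v$ for all $(x,a)$. Then $N=\|v\|$.

Step 3 is the standard program for nonnegative total rewards (Puterman, 1994, Section 7.2). It is feasible because a large multiple of $g^*-\min g^*$ satisfies the constraints.

### 2.2 Computation of $\Delta_g$

As in Boone (2023), let $M_{xa}$ be the MDP in which action $a$ is forced at $x$. We claim that
$$\Delta_g=\min\Big\{\min_{\delta(x,a)>0}\|g^*-g^*(M_{xa})\|,\ \min_{\mu\text{ cycle},\ \mu(\Delta)>0}\mu(\Delta)\Big\}.$$
By Lemma 2 below, a policy that uses a pair with $\delta>0$ is not gain-optimal, and the first minimum is the least gap among such policies. For any other policy, the same lemma shows that $\varepsilon_\pi$ is the largest $\mu(\Delta)$ among its cycles. Conversely, every positive $\mu(\Delta)$ is at least $\Delta_g$ by Lemma 3. This proves the claim.

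The first minimum requires solving polynomially many MDPs. For the second, note that $\delta=0$ on a cycle. So $g^*$ has a constant value $\ell$ there, and $\mu(\Delta)=\ell-\mu(r)\ge0$. For each value $\ell$ of $g^*$, minimize $\nu(\Delta)$ over the invariant probability measures supported in $\{g^*=\ell\}$, if there are any.

If this minimum is positive, it is the required value at level $\ell$. Otherwise, by genericity, it is attained at a unique cycle $\mu_0$. Every other cycle omits a pair in the support of $\mu_0$. It then suffices to forbid each such pair in turn, solve again, and keep the least value.

### 2.3 Optimality of the exponent

**Theorem 3.** *Fix $C>0$ and $0\le\alpha<1/2$. It is NP-hard to approximate $T_{-1}$ within additive error $C\Delta_g^{-\alpha}$, even on ergodic MDPs with rewards in $[-4,4]$ and $D\le2$.*

On this class $H\le16$, so $T^\circ$ has error at most $23\,\Delta_g^{-1/2}$.

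The proof uses two known devices. The first is the iterated tent map (Telgarsky, 2016), which also serves to encode truth assignments in hardness proofs for neural networks; see, for example, arXiv:2612.24241. The second is the link between restarts and discounting (Ross, 1968).

*Proof.* We reduce from satisfiability of a CNF formula with $n$ variables.

*A circuit.* For real $y,z$, set $y_1:=z-2y$ and $y_{i+1}:=2|y_i|-y$. Give the $i$-th variable the value $y_i$ and its negation the value $-y_i$. Let $F(y,z)$ be the minimum, over clauses, of the largest value of a literal in the clause. Then $F$ is positively homogeneous and has a polynomial-size circuit made of sums, negations and maxima.

If $F(y,z)>0$, the signs of the $y_i$ give a satisfying assignment. Conversely, let $\sigma\in\{\pm1\}^n$ be a satisfying assignment. Take $y=1$ and $y_{n+1}=0$, and define backwards $y_i=\sigma_i(1+y_{i+1})/2$. Each $y_i$ with $i\le n$ is a nonzero multiple of $2^{-n}$ in $(-1,1)$, with sign $\sigma_i$. Hence $F(1,z)\ge2^{-n}$ for $z=y_1+2\in[1,3]$.

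*An auxiliary MDP.* We build an MDP $M_0$ with discount factor $b\in[0,1/2]$, values $U^\pi_b$ and optimal value $U_b^*$. Fix an integer $L\ge6$. Start with an absorbing state $o$ of reward zero and two deterministic paths into $o$, with successive rewards $(1/L,-2/L)$ and $(1,-4,4)$. Their first states have values
$$y=(1-2b)/L,\qquad z=(1-2b)^2.$$

Say that a pair of states $(i,j)$ *encodes $f$ at level $k$* if $U_b^*(i)-U_b^*(j)=(b/2)^kf(b)$ for all $b$. Paired with $o$, the two first states encode $y$ and $z$ at level $0$. Write $[i,i']$ for a zero-reward action leading to $i$ or $i'$ with equal probabilities. If $(i,j)$ and $(i',j')$ encode $f$ and $f'$ at level $k$, then:

- $(j,i)$ encodes $-f$ at level $k$;
- two new states with respective actions $[i,i']$ and $[j,j']$ encode $f+f'$ at level $k+1$;
- a new state with the two actions $[i,j']$ and $[i',j]$, paired with a new state with the action $[j,j']$, encodes $\max(f,f')$ at level $k+1$.

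The pair $(o,o)$ encodes zero at every level, so levels can be aligned by adding zero. We obtain a pair $(i,j)$ encoding $F(y,z)$ at some level $k$.

Add a last state with a *good* action, of reward $0$ and leading to $j$, and a *bad* action, of reward $-\epsilon$ and leading to $i$, where $\epsilon:=8^{-k-1}2^{-n}L^{-2}$. The level $k$ and the number $m$ of states are polynomial in the size of the formula and independent of $L$. Some optimal policy of $M_0$ uses the bad action if and only if
$$b\,(b/2)^kF(y,z)\ge\epsilon. \tag{6}$$

*Restarts.* Let $M$ have the rewards of $M_0$. At each step it follows the transition of $M_0$ with probability $1/2$, and otherwise jumps to a uniformly chosen state. Then $M$ is ergodic. Every transition matrix contracts spans by a factor $1/2$, so $D\le2$. With $b=\beta/2$, substitution in the evaluation equation gives
$$V^\pi_\beta=U^\pi_b+\frac{b}{1-\beta}\,\mathrm{mean}(U_b^\pi),\qquad g^\pi=\tfrac12\,\mathrm{mean}(U^\pi_{1/2}).$$
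So $M$ at $\beta$ and $M_0$ at $b$ have the same optimal policies.

At $b=1/2$ we have $y=z=0$, so every gate state has value zero under every policy. A policy is therefore gain-optimal exactly when it uses the good action, and
$$\Delta_g^{-1}=2m/\epsilon=AL^2,\qquad A:=2m\,8^{k+1}2^n.$$

*Conclusion.* If the formula is unsatisfiable, (6) never holds and $T_{-1}=1$. Suppose it is satisfiable. Since $z/y=L/T$, some $T\in[L/3,L]$ gives $F(y,z)\ge2^{-n}y\ge2^{-n}L^{-2}$. There $b\ge1/4$, so (6) holds and $T_{-1}\ge L/3$.

Choose $L$ with $L^{1-2\alpha}>12CA^\alpha$, which takes polynomially many bits. The allowed error is then less than $L/12$, and comparing the estimate with $L/4$ decides satisfiability. ∎

## 3 Proof of Theorem 1

When the policy $\pi$ is clear, we drop it from the notation and regard $r$, $\delta$ and $\Delta$ as vectors indexed by states. Let $P^\infty$ be the Cesàro limit of the powers of $P$, and let $Y$ be the deviation matrix. These matrices commute and satisfy (Puterman, 1994, Appendix A)
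$$(I-P)Y=I-P^\infty,\qquad P^\infty Y=0,\qquad g^\pi=P^\infty r,\qquad h^\pi=Yr.$$
In particular $P^\infty h^\pi=0$, so $\|h^\pi\|\le\mathrm{sp}(h^\pi)$.

By definition of $D$, we have $\mathrm{sp}(Yf)\le D\,\mathrm{sp}(f)$ for every $f$. If $f\ge0$ vanishes on the recurrent states, so does $Yf=\sum_{t\ge0}P^tf$, and therefore $\|Yf\|\le D\|f\|$.

Define
$$R_T:=\tfrac1T(I-\beta P)^{-1},\qquad c_T:=\Delta+(T-1)\delta,\qquad d:=g^*-g^\pi,\qquad w^\pi_T:=Tg^*+h^*-V^\pi_\beta.$$
Discounted-optimal policies are those that minimize $w_T^\pi$ at every state. The matrix $R_T$ is stochastic, commutes with $P$ and $Y$, and satisfies $TR_T\ge I$ entrywise and $P^\infty R_T=R_TP^\infty=P^\infty$. Since $R_T^{-1}=T(I-P)+P$,
$$I=TR_T(I-P)+R_TP. \tag{7}$$

The first lemma collects resolvent identities of the kind that underlie the Laurent expansion of Miller and Veinott (1969).

**Lemma 1.** *For every policy and all $T'\ge T\ge1$, there is a stochastic matrix $S$ with $R_{T'}=SR_T$. Moreover,*
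$$\|R_TPh^*-P^\infty h^*\|\le DH/T, \tag{8}$$
$$w^\pi_T=R_T(Tc_T+Ph^*)=Td+h^*-(I-R_TP)h^\pi. \tag{9}$$

*Proof.* By (7) at $T'$,
$$R_{T'}R_T^{-1}=\tfrac T{T'}I+\big(1-\tfrac T{T'}\big)R_{T'}P,$$
which is stochastic. Next,
$$R_TPh^*-P^\infty h^*=R_TP(I-P)Yh^*=\tfrac1T(P-R_TP^2)Yh^*.$$
A difference of stochastic matrices maps $f$ to a vector of norm at most $\mathrm{sp}(f)$. This proves (8).

Finally, $V^\pi_\beta=TR_Tr$. Substitute $r=g^*+(I-P)h^*-\Delta$, and use (7) together with $g^*-R_Tg^*=(T-1)R_T\delta$. This gives the first form of (9). Substituting $r=g^\pi+(I-P)h^\pi$ gives the second. ∎

For $\pi^*$ we have $c_T=0$ and $P^\infty h^*=0$, so
$$w^{\pi^*}_T\le\max h^*,\qquad\|w_T^{\pi^*}\|\le DH/T. \tag{10}$$

**Lemma 2.** *For every policy, $\delta$ vanishes on the recurrent states and $d=Y\delta+P^\infty\Delta$. If the policy is gain-optimal, then $\delta=0$ and $P^\infty\Delta=0$. For every policy and every $T\ge1$,*
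$$d=TR_T\delta+R_TPd, \tag{11}$$
$$\varepsilon_\pi\le\min\{T+D,\ NT\}\,\|R_T\delta\|+\|P^\infty\Delta\|. \tag{12}$$

The decomposition $d=Y\delta+P^\infty\Delta$ also appears in Zurek and Chen (2025, Lemma 2.1).

*Proof.* We have $(I-P)d=\delta$ and $P^\infty d=P^\infty\Delta$. These give the decomposition and the claim on gain-optimal policies. Since $\delta\ge0$ and $P^\infty\delta=0$, the vector $\delta$ vanishes on the recurrent states, and so does $R_T\delta$.

Applying (7) to $d$ gives (11). Its last term equals $PYR_T\delta+P^\infty\Delta$, which proves (12) with the factor $T+D$. For the other factor, use $\|Y\delta\|\le N\|\delta\|\le NT\|R_T\delta\|$. ∎

**Lemma 3.** *Program (1) is feasible, and $T^\circ$ is the largest of $1$ and the ratios*
$$\rho(\mu):=-\frac{\mu(h^*)}{\mu(\Delta)}\quad(\mu\text{ a cycle},\ \mu(\Delta)>0),\qquad \rho(x,a):=1-\frac{\Delta(x,a)}{\delta(x,a)}\quad(\delta(x,a)>0).$$

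*(i) Each such cycle has $\mu(\Delta)\ge\Delta_g$ and $\rho(\mu)\le\eta$.*

*(ii) Suppose $\rho:=\rho(x,a)\ge1$. Let $\pi$ play $a$ at $x$ and follow $\pi^*$ elsewhere. Then $\varepsilon_\pi>0$, $P^\infty h^*=P^\infty\Delta=0$ and $c_T=(T-\rho)\delta$. Furthermore,*
$$\|PYd\|\le T_B\,\varepsilon_\pi,\qquad\rho\le T_B,\qquad\rho\le1+N\,\frac{H+\mathrm{sp}(r)}{\Delta_g}.$$

*Proof.* The first family in (1) holds automatically where $\delta=0$, and reads $t\ge\rho(x,a)$ elsewhere. By Farkas' lemma, the second family is solvable in $\phi$ if and only if $t\nu(\Delta)+\nu(h^*)\ge0$ for all invariant measures $\nu$, or equivalently for all cycles.

If $\mu$ is a cycle of $\pi$, then $\delta=0$ on its support, so $\mu(\Delta)\ge0$. By (9),
$$\mu(w_T^\pi)=T\mu(\Delta)+\mu(h^*). \tag{13}$$
For large $T$, we have $w^\pi_T\ge w^{\pi^*}_T\ge-DH/T$. Thus $\mu(\Delta)=0$ implies $\mu(h^*)\ge0$, and such cycles impose no constraint. The others impose $t\ge\rho(\mu)$. This proves feasibility and the formula for $T^\circ$.

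(i) Play the actions of $\mu$ on its class and $\pi^*$ elsewhere. This policy has $\delta=0$, and $\Delta=0$ outside the class. Its gap is $\|P^\infty\Delta\|=\mu(\Delta)$, so $\mu(\Delta)\ge\Delta_g$. Since $\|h^*\|\le H$, we get $\rho(\mu)\le\eta$.

(ii) By Lemma 2, $\pi$ is not gain-optimal and $x$ is transient. The recurrent classes of $\pi$ are therefore recurrent classes of $\pi^*$, which gives $P^\infty h^*=P^\infty\Delta=0$. Along $\pi$ we have $\Delta=(1-\rho)\delta$, which gives the formula for $c_T$.

The vector $d=Y\delta$ is nonnegative and vanishes on the recurrent states, so $Yd=d+PYd$ with $PYd\ge0$. Using $Yg^\pi=0$,
$$h^\pi-h^*=Y\big(g^*+(I-P)h^*-\Delta\big)-h^*=Yd+(\rho-1)d=\rho d+PYd.$$
Both terms on the right are nonnegative, and the left side has norm at most $\mathrm{sp}(h^\pi)+H\le T_B\varepsilon_\pi$. The first two inequalities follow. The last one follows from $(\rho-1)d=Y(-\Delta)$ and $0\le-\Delta(x,a)\le H+\mathrm{sp}(r)$. ∎

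*Proof of Theorem 1.* Since $\eta\le T_B$, Lemma 3 gives $T^\circ\le T_B$. Applying $P^\infty$ to the second family in (1) shows that every policy satisfies
$$P^\infty h^*\ge-T^\circ P^\infty\Delta. \tag{14}$$

**Upper bounds.** Let $\pi$ be discounted-optimal at a horizon $T=T^\circ+u$ with $u>0$, and suppose that it is not gain-optimal. It suffices to bound $u$.

By (1), $c_T=c_{T^\circ}+u\delta\ge u\delta\ge0$. Put $\gamma:=\|R_Tc_T\|$. Then
$$\|R_T\delta\|\le\gamma/u,\qquad0\le P^\infty\Delta=P^\infty R_Tc_T\le\gamma.$$
Since $w_T^\pi\le w_T^{\pi^*}$, identity (9) gives $TR_Tc_T\le w_T^{\pi^*}-R_TPh^*$. By (10), the right side is at most $H$. By (8), (10) and (14), it is also at most $2DH/T+T^\circ\gamma$. Therefore
$$T\gamma\le H,\qquad u\gamma\le2DH/T. \tag{15}$$
Inserting these bounds in (12), and using $u\le T$,
$$\Delta_g\le\frac{(2T+D)\gamma}{u}\le\frac{4DH}{u^2}+\frac{DH}{Tu}\le\frac{5DH}{u^2},\qquad \Delta_g\le\frac{NT\gamma}{u}+\gamma\le\frac{(N+1)H}{u}.$$
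So $u\le\sqrt{5\eta D}$ and $u\le(N+1)\eta$. In particular $\eta>0$.

We now compare two horizons, in the spirit of the interpolation inequality of Kallman and Rota (1970). Fix $s\ge1$ and let $T':=T^\circ+su$. Then $T\le T'\le sT$ and $0\le c_{T'}\le sc_T$. Put $\bar h:=h^*-\min h^*\ge0$. Optimality of $\pi$, with (9) and (10), gives $R_T(Tc_T+P\bar h)\le H$. By both forms of (9) at $T'$, and by $R_{T'}=SR_T$,
$$T'd-\mathrm{sp}(h^\pi)\le R_{T'}(T'c_{T'}+P\bar h)\le s^2SR_T(Tc_T+P\bar h)\le s^2H.$$
At a state where $d=\varepsilon_\pi$, this yields
$$T^\circ+su\le\frac{\mathrm{sp}(h^\pi)+s^2H}{\varepsilon_\pi}\le T_B+(s^2-1)\eta.$$
This proves (3), whose right side is at least $T^\circ$. The choice $s=\sqrt{T_B/\eta}$ gives $u\le2\sqrt{\eta T_B}$.

**Lower bounds.** Suppose $\Lambda:=T^\circ-T_{-1}>0$. Take $T=T^\circ-u$ with $0<u<\Lambda$. A discounted-optimal policy $\sigma$ at $T$ is gain-optimal. By Lemma 2 and (14), it has $\delta=0$, $c_T=\Delta\ge0$ and $P^\infty h^*\ge0$. By (8) and (9), every policy $\pi$ then satisfies
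$$w^\pi_T\ge w_T^\sigma\ge\max\{\min h^*,\ -DH/T\}. \tag{16}$$
As $T^\circ>1$, it equals one of the ratios of Lemma 3.

*Case 1: $T^\circ=\rho(\mu)$.* Then $\Lambda\le T^\circ\le\eta\le T_B$, which gives the last two bounds in (2). By (13) and (16), $-u\mu(\Delta)\ge-DH/T$, so $Tu\le\eta D$. Take $u=\Lambda/2$, for which $T\ge u$. This gives $\Lambda\le2\sqrt{\eta D}$.

*Case 2: $T^\circ=\rho(x,a)$.* Let $\pi$ be the policy of Lemma 3(ii). By (8) and (9),
$$w^\pi_T=-TuR_T\delta+R_TPh^*,\qquad R_TPh^*\le\min\{\max h^*,\ DH/T\}.$$
Together with (16), this gives
$$Tu\,\|R_T\delta\|\le\min\{H,\ 2DH/T\}.$$
Since $P^\infty\Delta=0$, inequality (12) yields $Tu\le3\eta D$ and $u\le N\eta$.

Next take $T':=2T_B\ge T$. Lemma 1 gives $\|R_{T'}\delta\|\le\|R_T\delta\|$. Comparing the two series term by term gives $T'R_{T'}Pd\le PYd$, so $R_{T'}Pd\le\varepsilon_\pi/2$ by Lemma 3(ii). Identity (11) at $T'$ now yields
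$$\varepsilon_\pi\le\frac{2T_BH}{Tu}+\frac{\varepsilon_\pi}2,$$
and hence $Tu\le4\eta T_B$.

Taking $u=\Lambda/2$ gives $\Lambda\le\sqrt{12\eta D}$ and $\Lambda\le4\sqrt{\eta T_B}$. Letting $u\uparrow\Lambda$ gives $\Lambda\le N\eta$. This completes the proof of (2).

Finally, Lemma 3 gives $T^\circ\le\max\{\eta,\ 1+N(H+\mathrm{sp}(r))/\Delta_g\}$. Adding $(N+1)\eta$ proves (4). ∎

*Remark 2.* The proof also recovers the order $(B+H)/\Delta_g$ of Zurek and Chen (2024). In (12), $D$ only bounds $Y$ on vectors supported on transient states, so it can be replaced by $B$. With $T\gamma\le H$, this gives $T_{-1}\le T^\circ+2\eta+\sqrt{B\eta}$. In Lemma 3(ii), summing $-\Delta$ until the chain reaches a recurrent state gives $(\rho-1)\varepsilon_\pi\le H+B\,\mathrm{sp}(r)$, since the terms in $h^*$ telescope. Hence $T^\circ\le1+(H+B\,\mathrm{sp}(r))/\Delta_g$.
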